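# The price of monotonicity in quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar response, vector quantile regression amounts to classical quantile regression with the extra requirement that the rank scores be monotone in the probability level. We ask how much this requirement can cost. For any integrable data and any number of regressors, the constrained problem retains at least the fraction $1/(2\theta^2)=0.6755\ldots$ of the Koenker–Bassett value, where $\theta\tan\theta=1$. This constant is optimal. We then show that convexity of the data limits violations of the constraint, even when no linear model holds. For log-concave data in any dimension, the unconstrained rank scores are monotone with probability at least $1-(\sqrt2-1)/4>0.89$. For the uniform law on a planar convex body they are monotone almost surely, and the constraint costs nothing.

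*Keywords:* vector quantile regression, regression rank scores, quantile crossing, mean independence, log-concavity

*JEL Classification:* C21, C61

## 1. Introduction

The quantile regression of Koenker and Bassett (1978) treats each probability level separately. Let $Y$ be a real response and $X\in\mathbb R^N$ a vector of regressors, both integrable and centered. With $\rho_t(z)=tz^++(1-t)z^-$, the problem at level $t$ is

$$g(t):=\min_{\alpha,\beta}\ \mathbb E\,\rho_t(Y-\alpha-\beta^\top X).\tag{1.1}$$

By linear programming duality,

$$g(t)=\max\{\mathbb E(V_tY):\ V_t\in[0,1],\ \mathbb E(V_t)=1-t,\ \mathbb E(V_tX)=0\}.\tag{1.2}$$

The optimal $V_t$ are the regression rank scores of Gutenbrunner and Jurečková (1992). When $(X,Y)$ has a density, $V_t$ indicates whether the observation lies above the fitted hyperplane. Integrating over the levels gives the value

$$\mathrm{KB}:=\int_0^1g(t)\,dt.$$

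An observation lying above the hyperplane of level $t$ ought to lie above those of lower level, but nothing in (1.2) enforces this. Carlier, Chernozhukov, De Bie and Galichon (2020), following Carlier, Chernozhukov and Galichon (2017), add the constraint that $t\mapsto V_t$ be nonincreasing. They show that the value then becomes

$$\mathrm{VQR}:=\max\{\mathbb E(UY):\ U\sim\mathcal U([0,1]),\ \mathbb E(X|U)=0\}.\tag{1.3}$$

This is the optimal transport problem that defines vector quantile regression (Carlier, Chernozhukov and Galichon, 2016).

Clearly $\mathrm{VQR}\le\mathrm{KB}$. These authors prove equality under *quasi-specification*, which means that the fitted quantiles are continuous and increasing in $t$ at almost every value of $X$. It is natural to ask what happens otherwise. How much of the value can the constraint destroy, and how often do the unconstrained rank scores violate it?

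Our first contribution is the sharp answer to the first question. If $\theta=0.8603\ldots$ is the root of $\theta\tan\theta=1$ in $(0,\pi/2)$, then

$$\mathrm{VQR}\le\mathrm{KB}\le2\theta^2\,\mathrm{VQR},\qquad 2\theta^2=1.4803\ldots,$$

and no smaller constant works for all data. The proof builds an admissible $U$ from a single quantile regression, run at a random level. The uniform reference measure matters here: with a Gaussian one, no finite constant works.

Our second contribution concerns the frequency of violations. In general, almost every observation can have nonmonotone rank scores. If $(X,Y)$ is log-concave, the proportion is below $10.4\%$, whatever $N$ is and however nonlinear the conditional quantiles are. If $(X,Y)$ is uniform on a planar convex body, the proportion is zero. This remains so in examples where the constraint of Koenker and Ng (2005), which bears on the fitted quantiles themselves, fails at almost every value of $X$.

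Earlier work on crossing has mostly aimed at removing it, by constraints (Koenker and Ng, 2005; Bondell et al., 2010) or by rearrangement (Chernozhukov et al., 2010). Monotonicity is known at the mean of the regressors (Bassett and Koenker, 1982), and asymptotically on suitable grids under a correct linear model (Neocleous and Portnoy, 2008). Recent work on (1.3) addresses dual attainment and entropic regularization (Carlier, Malamut and Sylvestre, 2025; Kato and Wang, 2026). We know of no earlier bound on the ratio $\mathrm{KB}/\mathrm{VQR}$, or on the probability of a violation under misspecification.

Section 2 fixes conventions. Section 3 proves the sharp comparison of the two values. Section 4 treats log-concave data, and Section 5 gives examples delimiting these results. A regularity lemma is proved in the appendix.

## 2. Rank scores and latent factors

We assume that the probability space carries a uniform variable independent of $(X,Y)$. Problem (1.3) is then a linear program over the joint laws of $(U,X,Y)$.

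An *admissible family* is a jointly measurable $V_t=v(t,X,Y)$ which satisfies the constraints of (1.2) for every $t\in[0,1]$. Monotonicity is not required.

Problem (1.2) has a solution by weak compactness. After conditioning, this solution may be taken to be a function of $(X,Y)$. Since the constraints are affine in $(t,V_t)$, the bounded function $g$ is concave. For the same reason, linear interpolation between solutions at the levels $0,1/n,\dots,1$ gives an admissible family. Letting $n\to\infty$, we get

$$\mathrm{KB}=\sup\Big\{\mathbb E\Big(Y\int_0^1V_t\,dt\Big):\ (V_t)\text{ admissible}\Big\}.\tag{2.1}$$

If $U$ is admissible for (1.3), then $\mathbf 1_{\{U>t\}}$ is admissible for (1.2). Therefore

$$\mathbb E(UY)=\int_0^1\mathbb E(\mathbf 1_{\{U>t\}}Y)\,dt\le\mathrm{KB},\tag{2.2}$$

with equality if and only if $\mathbf 1_{\{U>t\}}$ solves (1.2) for almost every $t$.

## 3. The value of the constrained problem

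Let $P_N$ be the smallest constant such that $\mathrm{KB}\le P_N\,\mathrm{VQR}$ for all centered integrable $(X,Y)$ in $\mathbb R^N\times\mathbb R$.

**Theorem 3.1.** *There is an absolute constant $A$ such that, for every $N\geq1$,*

$$2\theta^2-\frac A{N^2}\le P_N\le2\theta^2.$$

*The lower bound still holds if one only allows laws with a smooth positive density.*

Both halves of the proof use the following functions of an angle $\xi\in[-\theta,\theta]$:

$$t(\xi):=\frac12+\frac{\sin\xi}{2\sin\theta},\qquad u_\pm(\xi):=\frac12+\frac{\xi}{4\theta}\pm\frac{\cos\xi}{4\cos\theta}.$$

The map $t(\cdot)$ increases from $0$ to $1$. Since $\cos\theta=\theta\sin\theta$,

$$u_+'(\xi)=\frac{1-t(\xi)}{2\theta},\qquad u_-'(\xi)=\frac{t(\xi)}{2\theta}.\tag{3.1}$$

Thus $u_-$ increases from $0$ to $1/2$, and $u_+$ increases from $1/2$ to $1$.

### 3.1. One quantile regression at a random level

The next result turns any admissible family into a latent factor, at the cost of a fixed shrinkage. It is similar in spirit to Krivine's (1979) rounding for Grothendieck's inequality, whose expected output is a fixed multiple of its input.

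**Proposition 3.2.** *For every admissible family $(V_t)$ there is a uniformly distributed $U$ with $\mathbb E(X|U)=0$ and*

$$\mathbb E(U|X,Y)-\frac12=\frac1{2\theta^2}\Big(\int_0^1V_t\,dt-\frac12\Big).\tag{3.2}$$

*Proof.* Let $\Xi$ be uniform on $[-\theta,\theta]$ and $W$ uniform on $[0,1]$, with $\Xi$, $W$ and $(X,Y)$ independent. Define

$$U:=\begin{cases}u_+(\Xi)&\text{if }W<V_{t(\Xi)},\\ u_-(\Xi)&\text{otherwise.}\end{cases}$$

For bounded measurable $h$,

$$\mathbb E(h(U)|X,Y)=\frac1{2\theta}\int_{-\theta}^{\theta}\Big[h(u_+(\xi))V_{t(\xi)}+h(u_-(\xi))(1-V_{t(\xi)})\Big]d\xi.\tag{3.3}$$

Taking expectations and using $\mathbb E(V_t)=1-t$ together with (3.1), we find

$$\mathbb E\,h(U)=\int_{-\theta}^\theta\big[h(u_+)u_+'+h(u_-)u_-'\big]d\xi=\int_0^1h(u)\,du.$$

So $U$ is uniform. If we multiply (3.3) by $X$ before taking expectations, we get $\mathbb E(Xh(U))=0$, because $\mathbb E(XV_t)=\mathbb E(X)=0$. So $\mathbb E(X|U)=0$.

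Finally, take $h(u)=u-1/2$ in (3.3) and use $\cos\xi\,d\xi=2\sin\theta\,dt$:

$$\mathbb E(U|X,Y)-\frac12=\frac1{2\theta}\int_{-\theta}^\theta\frac{\cos\xi}{2\cos\theta}\Big(V_{t(\xi)}-\frac12\Big)d\xi=\frac{\tan\theta}{2\theta}\int_0^1\Big(V_t-\frac12\Big)dt.$$

Since $\tan\theta=1/\theta$, this is (3.2). ∎

Multiplying (3.2) by the centered variable $Y$ and using (2.1) gives $P_N\le2\theta^2$.

### 3.2. Optimality of the constant

We shall construct data for which $g$ is, up to a small error, at least the arc of ellipse

$$\gamma(t):=\sqrt{1-(2t-1)^2\sin^2\theta}.$$

Note that $\gamma(t(\xi))=\cos\xi$. For $|\xi|<\theta$, put

$$a(\xi):=\frac{\cos\xi}{1-t(\xi)},\qquad b(\xi):=\frac{\cos\xi}{t(\xi)}.$$

We first build the potential that will bound (1.3) from above.

**Lemma 3.3.** *The formula*

$$\varphi(u_\pm(\xi)):=\frac{1\pm\sin\theta\sin\xi}{2\cos\theta}$$

*defines a positive, continuous and convex function on $[0,1]$, with*

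$$\int_0^1\varphi=\frac1{2\theta^2}\int_0^1\gamma.\tag{3.4}$$

*For each $|\xi|<\theta$ there is a number $p(\xi)$ such that, for all $u\in[0,1]$,*

$$a(\xi)(u-p(\xi))\le\varphi(u),\qquad-b(\xi)(u-p(\xi))\le\varphi(u).\tag{3.5}$$

*Proof.* The two branches are positive, and they agree at $u_+(-\theta)=u_-(\theta)=1/2$. Their derivatives in $\xi$ are $\pm\cos\xi/(2\theta)$. By (3.1),

$$\varphi'(u_+(\xi))=a(\xi),\qquad\varphi'(u_-(\xi))=-b(\xi).$$

Moreover,

$$\Big(\frac1a\Big)'=-\frac{1-\sin\theta\sin\xi}{2\sin\theta\cos^2\xi}<0,\qquad\Big(\frac1b\Big)'=\frac{1+\sin\theta\sin\xi}{2\sin\theta\cos^2\xi}>0.$$

Hence $\varphi'$ is negative and increasing on $(0,1/2)$, and positive and increasing on $(1/2,1)$. So $\varphi$ is convex.

Since $(1-2t)\sin\theta=-\sin\xi$, we have

$$(1-t)\varphi(u_+)+t\,\varphi(u_-)=\frac{\cos^2\xi}{2\cos\theta}=(u_+-u_-)\cos\xi.\tag{3.6}$$

Dividing by $\cos\xi$ gives

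$$u_+-\frac{\varphi(u_+)}a=u_-+\frac{\varphi(u_-)}b=:p(\xi).$$

The tangents to $\varphi$ at $u_+$ and $u_-$ are therefore $u\mapsto a(u-p)$ and $u\mapsto-b(u-p)$. This proves (3.5).

Finally, (3.1) and (3.6) give

$$\int_0^1\varphi=\frac1{4\theta\cos\theta}\int_{-\theta}^\theta\cos^2\xi\,d\xi,\qquad\text{while}\qquad\int_0^1\gamma=\frac1{2\sin\theta}\int_{-\theta}^\theta\cos^2\xi\,d\xi.$$

The ratio is $\tan\theta/(2\theta)=1/(2\theta^2)$. ∎

The regressors will come from Riesz products (Riesz, 1918), used as in the classical theory of lacunary series. Let $\eta_1,\dots,\eta_k$ be independent, centered, two-valued random variables, and let $Y:=\sum_i\eta_i$. Denote by $\mathcal I$ the linear span of the products of two or more distinct $\eta_i$. By independence,

$$\mathbb E(H|\eta_i)=0\qquad\text{for all }H\in\mathcal I\text{ and all }i.\tag{3.7}$$

**Lemma 3.4.** *Let $u,p_1,\dots,p_k\in\mathbb R$ and $c>0$ satisfy $(u-p_i)\eta_i\le c$ for every $i$. Then there is $H_u\in\mathcal I$ such that*

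$$uY-\sum_ip_i\eta_i\le c+H_u.\tag{3.8}$$

*Proof.* The product $c\prod_i\big(1-(u-p_i)\eta_i/c\big)$ is nonnegative. Its expansion has the form $c-\sum_i(u-p_i)\eta_i+H_u$ with $H_u\in\mathcal I$. ∎

*End of the proof of Theorem 3.1.* By enlarging $A$, we may assume $N\ge3$. Choose angles $-\theta<\xi_1<\dots<\xi_k<\theta$, and write $t_i=t(\xi_i)$ and $p_i=p(\xi_i)$. Let the $\eta_i$ be independent, with

$$\mathbb P(\eta_i=a(\xi_i))=1-t_i,\qquad\mathbb P(\eta_i=-b(\xi_i))=t_i.$$

These variables are centered. By (3.5), Lemma 3.4 applies to every $u\in[0,1]$ with $c=\varphi(u)$. Choose nodes $0=z_1<\dots<z_N=1$, and set

$$Y:=\sum_i\eta_i,\qquad X:=(H_{z_1},\dots,H_{z_N}).$$

By (3.7), $X$ is centered and $\mathbf 1_{\{\eta_i>0\}}$ is admissible for (1.2) at level $t_i$. Hence

$$g(t_i)\ge(1-t_i)a(\xi_i)=\gamma(t_i).\tag{3.9}$$

The function $g$ is concave and nonnegative. So $\mathrm{KB}\ge\int_0^1\gamma-o(1)$ as the mesh of the partition $0<t_1<\dots<t_k<1$ tends to zero. The number of regressors stays equal to $N$ in this limit.

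Now let $\lambda_1,\dots,\lambda_N$ be the piecewise affine hat functions associated with the nodes, and let $\hat\varphi:=\sum_j\varphi(z_j)\lambda_j$. Averaging the inequalities (3.8) at the nodes with weights $\lambda_j(u)$ gives

$$uY-\sum_ip_i\eta_i\le\hat\varphi(u)+\sum_j\lambda_j(u)X_j\qquad\text{for all }u\in[0,1].\tag{3.10}$$

Substitute any $U$ admissible for (1.3) and take expectations. Both sums have mean zero, so $\mathrm{VQR}\le\int_0^1\hat\varphi$. Consequently

$$P_N\ge\int_0^1\gamma\Big/\int_0^1\hat\varphi.$$

The graph of $\varphi$ consists of two arcs, each smoothly parametrized by $\xi\in[-\theta,\theta]$. Take nodes corresponding to equally spaced angles on each arc, with about $N/2$ nodes per arc. The area between each chord and its arc is then $O(N^{-3})$, so $\int\hat\varphi=\int\varphi+O(N^{-2})$. With (3.4), this gives $P_N\ge2\theta^2-O(N^{-2})$.

To obtain a smooth positive density, add to $(X,Y)$ an independent centered Gaussian vector of covariance $\varepsilon^2\mathrm{Id}$. Inequality (3.9) is unaffected. The bound on $\mathrm{VQR}$ deduced from (3.10) changes by $O(\varepsilon)$, since $U$ and the $\lambda_j$ are bounded. ∎

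### 3.3. Three complements

Suppose that the components of $X$ span $\mathcal I$, and that $(u-p_i)\eta_i\le\psi(u)$ for all $i$ and all $u$ in the range of $U$, where $\psi>0$. Conditioning (3.8) on $U$ shows that, for integrable $U$,

$$\mathbb E(X|U)=0\quad\Longrightarrow\quad\mathbb E(UY)\le\mathbb E\,\psi(U).\tag{3.11}$$

*One regressor.* Let $A_1,A_2$ be independent events of probability $\varepsilon$. Take $\eta_1=\mathbf 1_{A_1}/\varepsilon-1$, $\eta_2=1-\mathbf 1_{A_2}/\varepsilon$ and $X=\eta_1\eta_2$. With $p_1=1$, $p_2=0$ and $\psi(u)=\max(u,1-u)$, (3.11) gives $\mathrm{VQR}\le3/4$. Testing (1.2) with $\mathbf 1_{A_1}$ and $1-\mathbf 1_{A_2}$ gives $g\ge1-\varepsilon$ on $[\varepsilon,1-\varepsilon]$. Thus $P_1\ge4/3$. We have not determined $P_N$ exactly for fixed $N$.

*A Gaussian reference measure.* Suppose that $U$ in (1.3) is required to be standard normal, with distribution function $\Phi$. The level-by-level bound corresponding to (2.2) is then $\int_{\mathbb R}g(\Phi(u))\,du$. Its ratio to the constrained value is unbounded.

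To see this, take independent events $A_i$ of probability $\varepsilon_i=1-\Phi(i)$, for $i=1,\dots,k$, and set

$$\eta_i=\frac{\mathbf 1_{A_i}-\varepsilon_i}{i\varepsilon_i},\qquad p_i=i,\qquad\psi(u)=1+|u|+\sum_i\frac{(u-i)^+}{i\varepsilon_i}.$$

Let $X$ be a basis of $\mathcal I$. Since $\mathbb E(U-i)^+\le\varepsilon_i/i$, (3.11) bounds the constrained value by $2+\sum i^{-2}<4$. On the other hand, testing (1.2) with $\mathbf 1_{A_i}$ gives $g(\Phi(i))\ge1/(2i)$. By concavity of $g$,

$$\int_{\mathbb R} g(\Phi(u))\,du\ge\sum_{i=2}^k\frac1{2i},$$

which diverges with $k$.

*The constraint of Koenker and Ng.* Let $\mathrm{KN}$ be the infimum of the integrated loss over fitted quantiles that are nondecreasing in $t$ at almost every $x$. Using the median regression at all levels gives $\mathrm{KN}\le g(1/2)$. Interpolating linearly between $V_0=1$, an optimal $V_{1/2}$ and $V_1=0$ gives a nonincreasing admissible family of value $g(1/2)/2$. Hence

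$$\mathrm{VQR}\le\mathrm{KB}\le\mathrm{KN}\le2\,\mathrm{VQR}.$$

## 4. Quantile regression for log-concave data

We now assume that the law $\nu$ of $(X,Y)$ has a log-concave density $f$, and we denote by $D$ the interior of its support. Let $s\in[0,1/(N+1)]$ be such that $\nu$ is $s$-concave in the sense of Borell (1975). This means that

$$\nu(\lambda B+(1-\lambda)B')\ge\big(\lambda\nu(B)^s+(1-\lambda)\nu(B')^s\big)^{1/s}$$

for sets of positive measure, with the geometric mean on the right when $s=0$. One can always take $s=0$. For the uniform law on a convex body one can take $s=1/(N+1)$, by the Brunn–Minkowski inequality. We write

$$C:=\frac2{1+s}\in(1,2].$$

### 4.1. The velocity of the regression hyperplanes

Let $q_t(x)=\alpha(t)+\beta(t)^\top x$ solve (1.1). It is characterized by the normal equations

$$\mathbb E\big(L(X)\mathbf 1_{\{Y>q_t(X)\}}\big)=(1-t)\,\mathbb E\,L(X)\qquad\text{for all affine }L.\tag{4.1}$$

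By complementary slackness, the unique solution of (1.2) is $V_t^{QR}:=\mathbf 1_{\{Y>q_t(X)\}}$.

The following lemma is proved in the appendix. Its derivative formula is standard under regularity assumptions; see Angrist et al. (2006).

**Lemma 4.1.** *For $t\in(0,1)$, the function $q_t$ is unique, its graph meets $D$, and its coefficients are of class $C^1$ in $t$. Set*

$$f_t:=\int f(x,q_t(x))\,dx,\qquad\sigma_t(dx):=\frac{f(x,q_t(x))}{f_t}\,dx,\qquad w_t:=f_t\,\partial_tq_t.$$

*Then*

$$\int Lw_t\,d\sigma_t=\mathbb E\,L(X)\qquad\text{for all affine }L.\tag{4.2}$$

Here $\sigma_t$ is the law of $X$ given that the residual vanishes. The affine function $w_t$, which is determined by (4.2), is the normalized velocity of the hyperplane. Monotonicity fails where it is negative.

### 4.2. An inequality for sections

We use a theorem of Ball (1988), in the form given by Bobkov (2010) and by Cordero-Erausquin et al. (2015, Theorem 3.1). If $F$ is a log-concave density on $\mathbb R^2$, then

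$$n(v):=\Big(\int_0^\infty F(\rho v)\rho^2\,d\rho\Big)^{-1/3}\in[0,+\infty]\tag{4.3}$$

is a convex, positively homogeneous function of $v$.

**Proposition 4.2.** *For every $t\in(0,1)$ and every affine $L$ with $\mathbb E\,L(X)\ge0$,*

$$\big(\mathbb E\,L(X)\big)^2\le C\int(L^+)^2\,d\sigma_t.\tag{4.4}$$

*In particular, $1\le\int w_t^2\,d\sigma_t\le C$.*

*Proof.* We may assume that $L$ is not constant. Write $L$ also for $L(X)$, and put $R:=Y-q_t(X)$. By Prékopa's (1973) theorem, integrating $f$ along fibers gives a log-concave density $F$ for the pair $(L,R)$. Set

$$\Theta:=\int_0^\infty\ell^2F(\ell,0)\,d\ell=f_t\int(L^+)^2\,d\sigma_t.$$

Suppose first that $\Theta>0$. Then $L$ is positive at some point where the graph of $q_t$ meets $D$. So the ray through $(1,0)$ meets the interior of the support of $F$, and $n$ is finite near $(1,0)$. Taking a subgradient there and using homogeneity, we find $c\in\mathbb R$ such that

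$$n(\ell,r)\ge\Theta^{-1/3}(\ell+cr)\qquad\text{for all }(\ell,r).\tag{4.5}$$

Replacing $R$ by $-R$ if necessary, we may assume $c\ge0$. For either choice of sign, (4.1) gives $\mathbb E(L\mathbf 1_{\{R>0\}})=P\,\mathbb E(L)$, where $P:=\mathbb P(R>0)$.

Let $\lambda>0$. The change of variables $(\ell,r)=\rho(1-c\tau,\tau)$ has Jacobian $\rho$. Together with (4.5), it yields

$$\mathbb E\big((L+cR-\lambda R)^+\mathbf 1_{\{R>0\}}\big)=\int_0^{1/\lambda}\frac{1-\lambda\tau}{n(1-c\tau,\tau)^3}\,d\tau\le\frac\Theta{2\lambda}.$$

Since $c\ge0$, it follows that

$$P\,\mathbb E(L)\le\mathbb E\big((L+cR)\mathbf 1_{\{R>0\}}\big)\le\lambda\,\mathbb E(R^+)+\frac\Theta{2\lambda}.$$

Optimizing in $\lambda$ gives

$$P^2\,\mathbb E(L)^2\le2\Theta\,\mathbb E(R^+).\tag{4.6}$$

The tail $T(r):=\mathbb P(R>r)$ satisfies $T(0)=P$ and $T'(0)=-f_t$. Applying $s$-concavity to half-spaces shows that $T^s$ (or $\log T$ if $s=0$) is concave where $T>0$. The tangent inequality at $0$ gives, for $r\ge0$,

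$$T(r)\le P\big((1-sf_tr/P)^+\big)^{1/s},$$

which is read as $Pe^{-f_tr/P}$ if $s=0$. Integrating in $r$, we get

$$\mathbb E(R^+)\le\frac{P^2}{(1+s)f_t}.$$

Substituting in (4.6) proves (4.4) when $\Theta>0$.

If $\Theta=0$, let $M\le0$ be the essential supremum of $L$ under $\sigma_t$. The previous case, applied to $L-M+\varepsilon$, gives $(\mathbb E(L)-M+\varepsilon)^2\le C\varepsilon^2$. Letting $\varepsilon\to0$ shows that $\mathbb E(L)=0$, so (4.4) holds again.

Finally, (4.2) gives $\int w_t\,d\sigma_t=1$ and $\mathbb E\,w_t(X)=\int w_t^2\,d\sigma_t\ge1$. Taking $L=w_t$ in (4.4) proves the last assertion. ∎

### 4.3. The probability of a violation

**Theorem 4.3.** *For every interval $I\subset(0,1)$,*

$$\mathbb P\big(t\mapsto V_t^{QR}\text{ fails to be nonincreasing on }I\big)\le\frac{\sqrt C-1}4\,|I|\le\frac{\sqrt2-1}4\,|I|.$$

*Proof.* We first bound the negative part of $w=w_t$. Let $\kappa:=\sqrt C/2<1$, and let

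$$z:=\int w^2\,d\sigma_t-\kappa=\mathbb E(w(X)-\kappa)>0.$$

Since $\int w\,d\sigma_t=1$, we have $\int(w-\kappa)^2\,d\sigma_t=z-\kappa+\kappa^2$. Applying (4.4) to $L=w-\kappa$ therefore gives

$$\int\big((w-\kappa)^-\big)^2\,d\sigma_t\le z-\frac{z^2}C-\kappa+\kappa^2\le\frac C4-\kappa+\kappa^2=2\kappa^2-\kappa.$$

As $4\kappa w^-\le((w-\kappa)^-)^2$ pointwise, we obtain

$$\int w_t^-\,d\sigma_t\le\frac{2\kappa-1}4=\frac{\sqrt C-1}4.\tag{4.7}$$

Next, count the levels at which the hyperplane moves down through a given point:

$$k_I(x,y):=\#\{t\in I:\ q_t(x)=y,\ \partial_tq_t(x)<0\}.$$

Apply the one-dimensional area formula to $t\mapsto q_t(x)$ and integrate in $x$. This gives

$$\mathbb E\,k_I(X,Y)=\int_I\int f(x,q_t(x))(\partial_tq_t(x))^-\,dx\,dt=\int_I\int w_t^-\,d\sigma_t\,dt.\tag{4.8}$$

For each $x$, the critical values of the $C^1$ function $t\mapsto q_t(x)$ form a null set. So, almost surely, $Y$ is not a critical value of $t\mapsto q_t(X)$.

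If monotonicity fails on $I$, there are $t_1<t_2$ in $I$ with $q_{t_1}(X)\ge Y>q_{t_2}(X)$. At the last $t\in[t_1,t_2]$ for which $q_t(X)=Y$, the derivative is nonpositive, hence almost surely negative. Thus $k_I(X,Y)\ge1$, and the theorem follows from (4.7) and (4.8). ∎

### 4.4. Planar convex bodies

In the plane, Proposition 4.2 excludes violations altogether. We recover the latent factor representation that Carlier, Chernozhukov, De Bie and Galichon (2020, Section 3) derive from quasi-specification, without making that assumption.

**Theorem 4.4.** *Let $(X,Y)$ be uniform on a convex body $K\subset\mathbb R^2$ with centroid at the origin. Then no two quantile regression lines meet in the interior of $K$, and $\mathrm{VQR}=\mathrm{KB}$. The variable $U:=\int_0^1V_t^{QR}dt$ is the unique solution of (1.3), and*

$$Y=\alpha(U)+\beta(U)X\qquad\text{almost surely.}$$

*Proof.* Here $s=1/2$ and $C=4/3$, and $\sigma_t$ is uniform on an interval. The affine function $w_t$ has mean $1$, so its values at the endpoints are $1\pm d$ for some $d\ge0$. Proposition 4.2 gives $1+d^2/3\le4/3$, that is, $d\le1$. Hence $w_t>0$ in the interior of the interval.

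Let $(x,y)$ be interior to $K$. We have just shown that $t\mapsto q_t(x)-y$ has positive derivative at each of its zeros. It therefore has at most one zero, where it passes from negative to positive values. This proves the first claim, and shows that $V_t^{QR}$ is almost surely nonincreasing in $t$.

It follows that, up to null sets,

$$\{U>t\}\subset\{V_t^{QR}=1\}\subset\{U\ge t\}.$$

Since $\mathbb E(V_t^{QR})=1-t$, the variable $U$ is uniform and $V_t^{QR}=\mathbf 1_{\{U>t\}}$ almost surely. Then $\mathbb E(X\mathbf 1_{\{U>t\}})=0$ for all $t$, so $\mathbb E(X|U)=0$.

Optimality and uniqueness follow from the equality case of (2.2). Finally, the continuous function $t\mapsto q_t(X)-Y$ changes sign at $U\in(0,1)$, so $Y=q_U(X)$. ∎

The condition $d\le1$ says that $\mathbb E(X)$ lies in the middle third of the horizontal projection of each regression chord. This recalls the classical fact that the centroid of a planar convex body lies in the middle third of each of its widths.

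## 5. Examples

Equations (4.1) and (4.2) are invariant under translation, so we do not center the data in these examples.

**Without log-concavity, violations can be almost certain.** Take the variables $\eta_i$ from the proof of Theorem 3.1, and let $X$ be a basis of $\mathcal I$. A function of $(\eta_i)_i$ orthogonal to $\mathcal I$ is affine in the indicators $I_i:=\mathbf 1_{\{\eta_i>0\}}$. If it takes values in $[0,1]$, it is a convex combination of $0$, $1$, the $I_i$ and the $1-I_i$.

Each of these functions satisfies $\mathbb E(VY)\le\gamma(1-\mathbb E(V))$, with equality only for the $I_i$. Since $\gamma$ is strictly concave, the rank score at level $t_i$ is $I_i$. The rank scores at the levels $t_1,\dots,t_k$ are therefore independent. With many levels near $1/2$, the probability that they are monotone is arbitrarily small.

**Monotone rank scores do not imply monotone fitted quantiles.** Consider the centrally symmetric convex body

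$$K=\{(x,y):\ |x|\le1,\ (x^+)^2-1\le y\le1-(x^-)^2\}.$$

Let $c=(1+\sqrt3)/2$. For small $r>0$, the line

$$y=-1+\frac{r(cr+x)}{1+c}$$

cuts off a cap lying over $[-cr,r]$. This cap has area $r^3\big(\frac{1+c}2-\frac13\big)$, and its first moment in $x$ is

$$r^4\Big(\frac{(1+c)(2-c)}6-\frac14\Big)=0.$$

So the line is the quantile regression line at a level which increases with $r$. At any $x<0$, its height decreases in $r$ as long as $r<|x|/(2c)$. By symmetry, the fitted quantile at any $x>0$ decreases near $t=1$.

Thus the monotonicity required by quasi-specification, and by Koenker and Ng, fails at every $x\ne0$. Yet Theorem 4.4 applies, because all these crossings occur outside the interior of $K$.

**Theorem 4.4 fails with two or more regressors.** Take the uniform law on

$$\{(x,y):\ x\in[0,1]^N,\ |y|\le\min_ix_i\}.$$

By symmetry $q_{1/2}=0$, and $\sigma_{1/2}$ is uniform on the cube. Each half of the body is a cone, so $\mathbb E(X_i)=\frac12+\frac1{2(N+2)}$. Solving (4.2) gives

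$$w_{1/2}(x)=1+\frac6{N+2}\sum_i\Big(x_i-\frac12\Big).$$

For $N\ge2$, this is negative near the origin. Violations then have positive probability, and the equality case of (2.2) shows that $\mathrm{VQR}<\mathrm{KB}$.

**The constants of Section 4.** Let $\Delta=\{x\ge0:\sum_ix_i\le1\}$, and take the uniform law on the simplex $\{x\in\Delta,\ 0\le y\le x_1\}$. Then $q_t(x)=tx_1$, the measure $\sigma_t$ is uniform on $\Delta$, and

$$\int w_t^2\,d\sigma_t=\frac{2(N+1)}{N+2}=C.$$

So Proposition 4.2 is sharp for convex bodies in every dimension. Letting $N\to\infty$ shows that the constant $2$ is sharp for log-concave laws.

We do not claim that the constant in Theorem 4.3 is optimal, but it is within a factor $3.1$ of the best one. Indeed, take the log-concave density

$$f(x,y)=\tfrac14\exp\big(-\max(x,\,2|y|-x)\big).$$

Here $q_{1/2}=0$, $\sigma_{1/2}(dx)=\frac12e^{-|x|}dx$ and $\mathbb E(X)=1$. Hence $w_{1/2}(x)=1+x/2$ and $\int w_{1/2}^-\,d\sigma_{1/2}=e^{-2}/4$. By Fatou's lemma,

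$$\liminf_{h\downarrow0}\frac1h\,\mathbb P\big(V^{QR}_{1/2}<V^{QR}_{1/2+h}\big)\ge\frac{e^{-2}}4=0.0338\ldots$$

## Appendix

### Proof of Lemma 4.1

Write $\tilde x=(1,x)$ and $\zeta=(\alpha,\beta)$, and define

$$G(\zeta):=\mathbb E\big(\tilde X\mathbf 1_{\{Y\le\zeta^\top\tilde X\}}\big),\qquad J(\zeta):=\int\tilde x\tilde x^\top f(x,\zeta^\top\tilde x)\,dx.$$

The objective in (1.1) is convex. Since $(X,Y)$ has a density, it is also coercive and differentiable, with gradient $G(\zeta)-t\,\mathbb E(\tilde X)$. A minimizer therefore exists. Its hyperplane has positive mass on both sides, so it meets the convex set $D$.

Let $O$ be the open set of those $\zeta$ whose hyperplane meets $D$. The log-concave density $f$ is bounded, decays exponentially, and is continuous outside $\partial D$. A hyperplane meeting $D$ intersects $\partial D$ in the relative boundary of a convex set, which has zero $N$-dimensional measure. By dominated convergence, $J$ is continuous on $O$. It is positive definite there, since $f(x,\zeta^\top\tilde x)>0$ on an open set of $x$.

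By Fubini's theorem,

$$G(\zeta')-G(\zeta)=\int_0^1J\big(\zeta+\lambda(\zeta'-\zeta)\big)(\zeta'-\zeta)\,d\lambda.$$

So $G$ is of class $C^1$ on $O$, with derivative $J$. The objective thus has a positive definite Hessian at any minimizer, and the minimizer $\zeta(t)$ is unique.

By the inverse function theorem, $\zeta(\cdot)$ is of class $C^1$ and $J(\zeta(t))\zeta'(t)=\mathbb E(\tilde X)$. This identity is (4.2). ∎
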